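\documentclass[10pt,final,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ELL}{\mathcal{L}}
\newcommand{\ES}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Two-Radio Approach to Nearly Stable\\ Spectrum Access with Channel Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the stable polygamy problem (SPP) of Ben Ami and Cohen, $L$ cells and $S\le L$ channels rank each other, and cells that do not interfere may share a channel. A stable allocation need not exist. We ask how close to stability every cell can be brought without violating any interference constraint. A cell is $r$-stable if it uses only channels among the $r$ best that higher-priority cells leave available to it, and is idle only if fewer than $r$ are available. Stability is the case $r=1$.

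The answer depends sharply on the number of radios. With one channel per cell, some interference graphs require $r=\Omega(L^{1/4})$. If a cell may hold two channels, then all cells can always be made $O(\log L)$-stable. This holds whenever distinct channels do not interact and subsets of feasible co-channel sets are feasible, which covers all interference graphs and the SINR model with arbitrary gains. The order $\log L$ is optimal for any number of radios.

For any fixed $\epsilon>0$, only an $\epsilon$ fraction of the cells need the second radio. With one radio, time sharing makes each cell $O(\log L)$-stable in a $1-\epsilon$ fraction of the slots and exactly stable in an $\Omega(1/\log L)$ fraction. These are existence results with large constants. They use a randomized backoff rule whose parameters come from a fixed point, and we prove that making all cells even $\lfloor L^{1/5}\rfloor$-stable is PPAD-hard.
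\end{abstract}

\begin{IEEEkeywords}
Spectrum access, stable matching, channel reuse, interference graph, multiple radios, blocking pairs.
\end{IEEEkeywords}

\section{Introduction}

Channel reuse lets a wireless network serve many more cells than it has channels. It also makes allocation delicate, since whether a cell can use a channel depends on who else transmits on it. When cells have preferences over channels and the operator has priorities over cells, a natural goal is stability: no cell should be able to obtain a better channel by displacing only cells of lower priority.

\subsection{Stable Matching with Channel Reuse}

Without reuse this is the stable marriage problem, which always has a solution \cite{GS} and was applied to spectrum access in \cite{LZY}. Ben Ami and Cohen \cite{BC} added reuse, obtaining the stable polygamy problem (SPP). They solved it on every interference graph when both sides derive their rankings from a common utility. For unrelated rankings they solved it on disjoint unions of cliques, and gave an instance with five cells and two channels that has no solution. This leaves open what can be promised on a general network.

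We study this question with the interference constraints and the notion of an available channel kept as in \cite{BC}. Our measure is how far down its list of available channels a cell has to go. An allocation is $r$-stable if no cell goes beyond position $r$, where staying idle counts as the last option. With one radio, this says that every cell is in fewer than $r$ blocking pairs.

\subsection{Main Results}

Throughout, there are $L$ cells and $S\le L$ channels. The positive results allow each channel an arbitrary family of feasible sets of cells that is closed under subsets. The negative results hold already for a single interference graph.

\noindent\textbf{1) Logarithmic near stability with two radios:} For every $\epsilon\in(0,1/2]$, every instance has an $O(\epsilon^{-2}\log L)$-stable allocation in which at most $\epsilon L$ cells hold two channels and the others hold at most one (Theorem~\ref{th:two}). The bound does not depend on degrees, geometry or preferences. This is our main result.

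\noindent\textbf{2) The second radio and the logarithm are both necessary:} With one radio, some instances require $r=\Omega(L^{1/4})$. With any number of radios, some require $r=\Omega(\log L)$ (Theorem~\ref{th:lower}). Thus a second radio reduces the worst case from polynomial to logarithmic, and further radios gain at most a constant factor. Finding a $\lfloor L^{1/5}\rfloor$-stable allocation is PPAD-hard (Theorem~\ref{th:ppad}).

\noindent\textbf{3) Guarantees with one radio:} For $1/L\le\epsilon\le1/2$, there is a lottery over one-radio allocations in which each cell is $O(\epsilon^{-2}\log L)$-stable with probability at least $1-\epsilon$, and exactly stable with probability $\Omega(\epsilon^2/\log L)$ (Theorem~\ref{th:lottery}). All cells can be made $O(S^{2/3}\log^{1/3}L)$-stable at once (Theorem~\ref{th:one}).

\noindent\textbf{4) Concentration for coupled channels:} If channels recruit cells independently, some cells get no channel and others get many. This is hard to repair, because removing one holder can make a channel available to arbitrarily many cells. We instead give each cell one backoff counter, shared by all channels. The counter limits how many channels the cell takes, but makes the channels dependent. The main step of the proof shows that the number of preferred channels available to each cell remains concentrated (Lemma~\ref{lem:sweep}).

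\subsection{Other Related Work}

Glitzner and Manlove \cite{GM} introduced the maximum number of blocking pairs per agent as a measure of instability, and proved a logarithmic lower bound for stable roommates. We use this measure on the side of the cells only, so a channel may be in many blocking pairs.

Allowing a second radio is in the spirit of near-feasible matching, where small changes in capacities restore stability in markets with couples \cite{NV} or common quotas \cite{Cs1}. Cs\'aji \cite{Cs2} showed that finding such a matching with couples is PPAD-hard. Kawase and Iwasaki \cite{KI} treat general subset-closed constraints, but approximate the cardinal utility of the hospitals (here, the channels), with factors that depend on the constraint class. Fixed-point arguments give stability under complementarities in continuum markets \cite{CKK}. These works do not bound the number of blocking pairs per agent in a finite market with arbitrary subset-closed constraints.

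Several of our tools have known origins. The counter is an adaptive form of systematic sampling \cite{Madow}, and it compensates for earlier selections as in Alaei's online rounding \cite{Alaei}. Lemma~\ref{lem:grad} adapts the revealment argument for decision trees \cite{OS,SS}. Theorem~\ref{th:lower} uses Erd\H{o}s's random tournaments \cite{Erdos}, together with a square-root fluctuation argument similar to one used for Lipschitz games \cite{AS}.

\section{System Model and Problem Formulation}

We first define near stability and then describe the networks that the model covers.

\subsection{Formulation of Near Stability}

Let $\ELL$ be a set of $L\ge2$ cells and $\ES$ a set of $S\le L$ channels. As in \cite{BC}, a virtual channel $V$ represents idleness. We do not count it in $\ES$. Each cell $\ell$ strictly ranks the channels, with $V$ last, and $R_{\ell s}\in\{1,\dots,S\}$ is the rank it gives to $s$, rank $1$ being best. Each channel $s$ has a strict priority order $\succ_s$ on the cells. It also has a family $\mathcal I_s$ of feasible sets of cells, which contains $\emptyset$ and is closed under subsets.

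\begin{definition}[Harmonious allocation]
A harmonious allocation is a choice $K=(K_s)_{s\in\ES}$ with $K_s\in\mathcal I_s$. Cell $\ell$ holds $s$ if $\ell\in K_s$, and holds $V$ if it lies in no $K_s$. The allocation uses $d$ radios if no cell holds more than $d$ channels.
\end{definition}

All allocations in this paper are harmonious.

\begin{definition}[Availability]
Channel $s$ is available to $\ell$ if $\{\ell\}\cup\{k\in K_s:k\succ_s\ell\}\in\mathcal I_s$. The virtual channel is always available.
\end{definition}

\begin{definition}[$r$-stability]
A cell is $r$-stable if every channel it holds is among its $r$ most preferred available channels, $V$ included. An allocation is $r$-stable if all cells are.
\end{definition}

The condition applies to every channel a cell holds. A spare radio therefore cannot be parked on a poor channel merely to block other cells.

\subsection{Applications in Spectrum Access with Channel Reuse}

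In a \emph{graph instance}, every $\mathcal I_s$ consists of the independent sets of one interference graph. Availability is then the social availability of \cite{BC}, and the $1$-stable allocations are exactly the stable polygamies.

The model also covers cumulative interference. Fix arbitrary powers, gains and noise levels on each channel, and let $\mathcal I_s$ contain the sets in which every member meets its signal-to-interference-plus-noise ratio (SINR) target. Removing a transmitter cannot hurt the others, so $\mathcal I_s$ is closed under subsets. The same is true after adding a limit on the total interference at a primary user.

\section{Graph-Theoretic Limits of Near Stability}

In this section, one family of graph instances yields both lower bounds and the hardness result. Each graph is a disjoint union of cliques, as solved in \cite{BC}, joined to one further clique.

\subsection{A Family of Interference Graphs}

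Let $D$ be a loopless digraph on $\{1,\dots,n\}$ and let $r,\theta\ge1$ be integers. The instance $\mathcal N(D,r,\theta)$ is defined as follows.
\begin{itemize}
\item Each vertex $i$ has a bundle $B_i$ of $r$ channels and a team $T_i$, which is a clique of $\theta$ cells. Thus $S=nr$.
\item A further clique $Z$ of more than $S$ cells is adjacent to every team cell. There are no other edges.
\item A channel of $B_i$ ranks $T_i$ first, then $Z$, then the other teams.
\item A cell of $T_i$ ranks the channels of $P_i=\bigcup_{j:i\to j}B_j$ first, then $B_i$, then the rest.
\end{itemize}
All other comparisons are arbitrary. By choosing $|Z|$, we can make $L$ any number that is at least $n\theta+nr+1$.

Given an allocation, call a channel \emph{open} if no cell of $Z$ holds it. Let $x_i$ be the number of channels of $B_i$ held by cells of $T_i$, and let $z_i$ be the number of open channels in $B_i$. Then $o_i=\sum_{j:i\to j}z_j$ counts the open channels in $P_i$.

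\begin{lemma}\label{lem:net}
Consider an $r$-stable allocation of $\mathcal N(D,r,\theta)$, and suppose that it uses one radio or that $\theta=1$. Then
\begin{enumerate}
\item[(a)] $x_i\le z_i\le r$ and $\sum_i(z_i-x_i)\le r-1$;
\item[(b)] if $x_i=0$, then $o_i\ge\theta$;
\item[(c)] if $x_i\ge1$, then $o_i\le\theta+r-2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A channel held by a team cell is open. Since $Z$ is a clique with more than $S$ cells, one of its cells holds $V$. For every $i$, each open channel of $B_i$ not held by $T_i$ is available to that cell. Hence there are at most $r-1$ such channels in total.

(b) If $x_i=0$, all $r$ channels of $B_i$ are available to every cell of $T_i$. Such a cell can hold nothing that it ranks below $B_i$, so it holds a channel of $P_i$. These $\theta$ channels are open, and they are distinct because $T_i$ is a clique.

(c) Let $\ell\in T_i$ hold a channel of $B_i$. An open channel of $P_i$ is available to $\ell$ unless another cell of $T_i$ holds it. The other cells of $T_i$ hold at most $\theta-1$ channels, so $o_i-(\theta-1)\le r-1$.
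\end{proof}

\subsection{Unsolvable Scenarios}

\begin{theorem}\label{th:lower}
For every $r\ge1$, there are graph instances of the following kinds.
\begin{enumerate}
\item[(i)] $L=O(r^4)$, $S=O(r^3)$, and no one-radio allocation is $r$-stable.
\item[(ii)] $L=2^{O(r)}$, and no allocation is $r$-stable, whatever the number of radios.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $D$ be a tournament, and suppose that $\mathcal N(D,r,\theta)$ has an allocation as in Lemma~\ref{lem:net}. Put $X=\sum_ix_i$. Each pair of vertices carries one arc, so
\[
\sum_ix_io_i\ge\sum_{i\to j}x_ix_j=\frac{X^2-\sum_ix_i^2}{2}\ge\frac{X(X-r)}2 .
\]
By (c), the left side is at most $X(\theta+r-2)$. Hence $X\le2\theta+3r$, and (a) gives $\sum_iz_i\le\kappa$, where $\kappa=2\theta+4r$. Increase $z$ to an integer vector $w$ with sum exactly $\kappa$. By (b),
\begin{equation}\label{eq:dom}
\sum_{j:i\to j}w_j\ge\theta\quad\text{for every $i$ with $w_i=0$.}
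\end{equation}
It suffices to find a tournament in which no nonnegative integer vector with sum $\kappa$ satisfies \eqref{eq:dom}.

Orient the arcs independently and uniformly. For fixed $w$, \eqref{eq:dom} consists of at least $n-\kappa$ conditions. They involve disjoint sets of arcs and so are independent. If each fails with probability at least $p$, then $w$ satisfies \eqref{eq:dom} with probability at most $e^{-p(n-\kappa)}$.

(i) Take $\theta=16r^2$ and $n=200\kappa$. The sum in \eqref{eq:dom} equals $(\kappa+W)/2$, where $W=\sum_j\pm w_j$ has independent uniform signs. The condition fails exactly when $W<-4r$. We have $\E W^2\ge\kappa>32r^2$ and $\E W^4\le3(\E W^2)^2$. The Paley--Zygmund inequality gives $\Pr(W^2>\E W^2/2)\ge1/12$, so by symmetry we may take $p=1/24$. There are at most $\binom{n+\kappa}{\kappa}\le(201e)^\kappa$ vectors $w$, and $201e<e^{199/24}$. The required tournament therefore exists. Since $n=O(r^2)$, the sizes are as stated.

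(ii) Take $\theta=1$, so that $\kappa=4r+2\ge6$, and take $n=4^\kappa$. We may use $p=2^{-\kappa}$. There are at most $n^\kappa$ vectors, and $\kappa\ln n<2^{-\kappa}(n-\kappa)$.
\end{proof}

\subsection{Computational Complexity of Near Stability}

For large $L$, Theorem~\ref{th:two} below guarantees that a $\lfloor L^{1/5}\rfloor$-stable allocation exists. Finding one is nevertheless hard.

\begin{theorem}\label{th:ppad}
It is PPAD-hard to find a $\lfloor L^{1/5}\rfloor$-stable allocation of a graph instance with $L$ large, even if the number of radios is unlimited.
\end{theorem}

\begin{proof}
We reduce from \textsc{Pure-Circuit}, which is PPAD-complete \cite[Thm.~2.1]{DFHM}. An instance has $N$ nodes, each the output of exactly one gate, and each gate involves three distinct nodes. One must give the nodes values in $\{0,1,\bot\}$ that satisfy all gates.
\begin{itemize}
\item A NOR gate with inputs $u,v$ and output $w$ requires $w=1$ if $u=v=0$, and $w=0$ if $u=1$ or $v=1$.
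\item A PURIFY gate with input $u$ and outputs $v,w$ requires that $v$ or $w$ lie in $\{0,1\}$, and that $v=w=u$ if $u\in\{0,1\}$.
\end{itemize}

Let $r=7N+r_0$ for a large constant $r_0$. Build a digraph $D_0$ with a group $W_u$ of $r^2$ vertices for each node $u$. Write $A\Rightarrow B$ for the presence of all arcs from $A$ to $B$. For a NOR gate, put $W_w\Rightarrow W_u\cup W_v$. For a PURIFY gate, split $W_u$ into blocks $W_u^1,\dots,W_u^r$ of size $r$, add new groups $Q_0,\dots,Q_r$ of size $r$, and put
\begin{align*}
Q_0&\Rightarrow W_u, & Q_j&\Rightarrow W_u^j\quad(1\le j\le r),\\
W_v&\Rightarrow Q_0, & W_w&\Rightarrow Q_1\cup\dots\cup Q_r.
\end{align*}
Let $D$ consist of $r$ disjoint copies of $D_0$. It has $n\le3Nr^3$ vertices, so we can form $\mathcal N(D,r,1)$ with $L=r^5$.

Take an $r$-stable allocation. By Lemma~\ref{lem:net}(a), $z=x$ throughout some copy of $D_0$. In that copy, call $i$ \emph{on} if $x_i\ge1$ and \emph{off} otherwise. By (b), a vertex with no out-neighbor on is on. By (c), a vertex with at least $r$ out-neighbors on is off. Give $u$ the value $1$ if all of $W_u$ is on, $0$ if all of it is off, and $\bot$ otherwise. The NOR gates are then satisfied.

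Consider a PURIFY gate. If at least $r$ vertices of $W_u$ are on, then $Q_0$ is off and $v=1$. Otherwise some block $W_u^j$ is entirely off, so $Q_j$ is on and $w=0$. If $u=1$, then in addition $Q_1,\dots,Q_r$ are off, so $w=1$. If $u=0$, then in addition $Q_0$ is on, so $v=0$. The gate is satisfied in every case.
\end{proof}

\section{Reaching Near Stability with Two Radios}

In this section we prove the main result by analyzing a randomized algorithm. Fix $\epsilon\in(0,1/2]$ and set
\[
\gamma=\frac{\epsilon}{32},\qquad q=\frac{\gamma^2}{10^4\ln L},\qquad r=\left\lceil\frac2q\right\rceil .
\]
Thus $r=O(\epsilon^{-2}\log L)$. We have not optimized the constants. The algorithm also has a target load $\lambda$, which is $1+8\gamma$ for two radios and $1-8\gamma$ for the lottery of Section~\ref{sec:one}. All lemmas hold for both values.

\subsection{The Two-Sweep Spectrum Access (TSSA) Algorithm}

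Each cell $\ell$ receives a threshold $t_\ell\in[0,S]$, which defines its access rates
\[
q_{\ell s}=q\min\{1,(t_\ell-R_{\ell s}+1)^+\}.
\]
The channels with positive rate form a prefix of the cell's list. All of them, except possibly the last, have rate $q$.

To choose the thresholds, we first consider each channel in isolation. A \emph{random scan} of $s$ visits the cells in decreasing priority. Cell $k$ takes $s$ if $s$ is available to it and an independent coin $b_k\in\{0,1\}$ equals $1$. For $x\in[0,4]^{\ELL}$, let $a_{\ell s}(x)$ be the probability that $s$ is available to $\ell$ when $\E b_k=q_{ks}x_k$ for all $k$. For $J\subseteq\ES$, define the expected load
\[
F_{\ell,J}(x)=\sum_{s\in J}q_{\ell s}\,a_{\ell s}(x).
\]
This function is affine in each coordinate $x_k$ and takes values in $[0,qS]$. Write $F_\ell=F_{\ell,\ES}$ and $m_\ell=F_\ell(\one)$, where $\one$ is the all-ones vector.

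\begin{lemma}\label{lem:fix}
There are thresholds such that $m_\ell\le\lambda$ for every $\ell$, with equality whenever $t_\ell<S$.
\end{lemma}

\begin{proof}
Each $m_\ell$ is continuous in $t$. Replace each $t_\ell$ by the point of $[0,S]$ nearest to $t_\ell+\lambda-m_\ell$. By Brouwer's theorem, this map has a fixed point. There, $m_\ell>\lambda$ would force $t_\ell=0$ and hence $m_\ell=0$, which is impossible. Likewise, $m_\ell<\lambda$ forces $t_\ell=S$.
\end{proof}

We fix these thresholds from now on. Algorithm~\ref{alg} replaces the independent coins by one counter $U_\ell$ per cell. In a \emph{sweep}, a cell adds $q_{\ell s}$ to its load whenever it finds $s$ available, and takes the channel at which its load reaches its counter. It keeps accumulating load afterwards, but takes no further channel in that sweep. TSSA sweeps half of the channels with counters $U$ and the other half with counters $\one-U$.

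\begin{algorithm}[t]
\caption{The TSSA Algorithm}\label{alg}
\begin{algorithmic}[1]
\Require an instance, and rates $q_{\ell s}$ from Lemma~\ref{lem:fix}
\State draw independent uniform $U_\ell\in(0,1)$, $\ell\in\ELL$
\State draw an independent uniform order $\pi_1,\dots,\pi_S$ of $\ES$
\State $h\gets\lceil S/2\rceil$
\State \Call{Sweep}{$\pi_1,\dots,\pi_h;\ U$}
\State \Call{Sweep}{$\pi_S,\pi_{S-1},\dots,\pi_{h+1};\ \one-U$}
\Statex
\Procedure{Sweep}{$s_1,\dots,s_j;\ U$}
\State $c_\ell\gets0$ for all $\ell$
\For{$s=s_1,\dots,s_j$}
\State $K_s\gets\emptyset$
\For{$\ell$ in decreasing order of $\succ_s$}
\If{$K_s\cup\{\ell\}\in\mathcal I_s$}
\State add $\ell$ to $K_s$ if $c_\ell<U_\ell\le c_\ell+q_{\ell s}$
\State $c_\ell\gets c_\ell+q_{\ell s}$
\EndIf
\EndFor
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

The output is always harmonious and uses two radios. Availability in the output agrees with the test made during the sweep, since it depends only on holders of higher priority.

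\begin{theorem}\label{th:two}
For every instance and every $\epsilon\in(0,1/2]$, TSSA with $\lambda=1+8\gamma$ outputs an $r$-stable two-radio allocation with probability at least $1-L^{-43}$, where $r=O(\epsilon^{-2}\log L)$. In at least one such allocation, at most $\epsilon L$ cells hold two channels.
\end{theorem}

\subsection{Concentration of the Loads}

We use Freedman's inequality, which holds in discrete time \cite{Freedman} and for right-continuous martingales \cite[Lemma~2.1]{vdG}. If a martingale $Y$ has jumps of absolute value at most $b$ and predictable quadratic variation at most $v$, then
\begin{equation}\label{eq:freedman}
\Pr\big(\sup|Y-Y_0|\ge\gamma\big)\le2\exp\Big(-\frac{\gamma^2}{2(v+b\gamma)}\Big).
\end{equation}
We will always have $v\le96q$ and $b\le8q$. The right side is then at most $2\delta$, where
\[
\delta=e^{-\gamma^2/(200q)}=L^{-50}.
\]

A cell can influence a channel only when that channel is available to it. The next lemma uses this to show that bounded loads force small gradients.

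\begin{lemma}\label{lem:grad}
Let $x\in[0,4]^{\ELL}$ satisfy $F_k(x)\le2$ for all $k$. Then, for all $\ell$ and $J$,
\[
\max_k|\partial_kF_{\ell,J}(x)|\le2q,\quad\ \sum_kx_k\big(\partial_kF_{\ell,J}(x)\big)^2\le8q.
\]
\end{lemma}

\begin{proof}
Consider the random scan of $s$ with coin means $p_k=q_{ks}x_k\le1/2$. Let $A$ be the indicator that $s$ is available to $\ell$. Given the coins before $k$, let $\Delta_{ks}$ be the change in the conditional mean of $A$ when $b_k$ is set to $1$ rather than $0$. Then $\partial\,\E A/\partial p_k=\E\Delta_{ks}$.

We have $|\Delta_{ks}|\le1$, and $\Delta_{ks}=0$ unless $s$ is available to $k$. Omitting the argument $x$, we get
\begin{equation}\label{eq:reveal}
|\E\Delta_{ks}|\le a_{ks},\qquad(\E\Delta_{ks})^2\le a_{ks}\,\E\Delta_{ks}^2 .
\end{equation}
The terms of the martingale expansion $A-\E A=\sum_k(b_k-p_k)\Delta_{ks}$ are orthogonal. Since $1-p_k\ge1/2$, it follows that
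\begin{equation}\label{eq:parseval}
\sum_kq_{ks}x_k\,\E\Delta_{ks}^2\le2\operatorname{Var}A\le2a_{\ell s}.
\end{equation}

Now $\partial_kF_{\ell,J}=\sum_{s\in J}q_{\ell s}q_{ks}\E\Delta_{ks}$. By \eqref{eq:reveal}, its absolute value is at most $qF_k\le2q$. By \eqref{eq:reveal} and Cauchy--Schwarz,
\[
(\partial_kF_{\ell,J})^2\le F_k\sum_{s\in J}q_{\ell s}^2\,q_{ks}\,\E\Delta_{ks}^2 .
\]
Multiply by $x_k$, sum over $k$, and use $F_k\le2$ and \eqref{eq:parseval}. The result is at most $4\sum_sq_{\ell s}^2a_{\ell s}\le4qF_\ell\le8q$.
\end{proof}

Next we silence each cell independently with probability $3/4$ and quadruple the rates of the others. Let $\xi_k=4$ if $U_k>3/4$, and $\xi_k=0$ otherwise.

\begin{lemma}\label{lem:thin}
For every $\ell$ and every fixed $J\subseteq\ES$,
\[
\Pr\big(|F_{\ell,J}(\xi)-F_{\ell,J}(\one)|\ge\gamma\big)\le2(L+1)\delta .
\]
\end{lemma}

\begin{proof}
For $u\in[0,3/4]$, let $x_k(u)=1/(1-u)$ if $U_k>u$, and $x_k(u)=0$ otherwise. These are independent martingales with values in $[0,4]$, running from $x(0)=\one$ to $x(3/4)=\xi$. Since $F_{\ell,J}$ is affine in each coordinate, $F_{\ell,J}(x(u))$ is a martingale with paths of finite variation. A nonzero coordinate $k$ drops to zero at rate $1/(1-u)\le4$. This causes a jump of $-x_k\partial_kF_{\ell,J}$, evaluated just before time $u$.

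Stop at the first time at which $F_k(x(u))\ge2$ for some $k$. Up to and including this time, Lemma~\ref{lem:grad} applies to the left limits of $x$. The stopped martingale therefore has jumps of size at most $8q$. Its predictable quadratic variation grows at rate at most
\[
4\sum_kx_k^2(\partial_kF_{\ell,J})^2\le128q,
\]
and so totals at most $96q$.

Apply \eqref{eq:freedman} to this martingale and to the $L$ stopped martingales $F_k(x(u))$. With probability at least $1-2(L+1)\delta$, none of them moves by $\gamma$. In that case every $F_k$ stays below $\lambda+\gamma<2$. The process is then never stopped, and the claim follows.
\end{proof}

A sweep inspects the counters adaptively, but its outcomes have a simple structure. Let $c_\ell(j)$ be the load of $\ell$ after $j$ channels.

\smallskip
\noindent\textbf{Product property:} Fix the first $j$ channels and their holders. This determines every interval against which a counter has been tested. Hence the counters that produce this outcome form a product set. The factor of a cell that has taken a channel is the interval tested at that channel, which lies in $(0,c_\ell(j)]$. The factor of any other cell is $(c_\ell(j),1)$. All factors are intersected with $(0,1)$.
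\smallskip

While all loads are at most $3/4$, the sweep thus reveals only partial information about $\xi$ and keeps its coordinates independent. This lets us transfer Lemma~\ref{lem:thin} to the sweep.

\begin{lemma}\label{lem:sweep}
Sweep the channels in a uniformly random order $\pi$ that is independent of $U$. With probability at least $1-4L^4\delta$,
\begin{equation}\label{eq:loads}
|c_\ell(j)-m_\ell j/S|\le4\gamma\quad\text{for all $\ell$ and all $j\le h$.}
\end{equation}
\end{lemma}

\begin{proof}
For $j\le h$, let $\mathcal H_j$ record $\pi_1,\dots,\pi_j$ and their holders, and let $J_j$ be the set of remaining channels. Let $G_j$ be the event that $c_k(j)\le3/4$ for all $k$. On $G_j$, define $M^j\in[0,4]^{\ELL}$ by $M^j_k=0$ if $k$ has taken a channel, and $M^j_k=1/(1-c_k(j))$ otherwise.

Fix $j<h$ and condition on a history $\mathcal H_j$ in $G_j$. By the product property, the counters are independent and uniform on their factors. The next channel is uniform on $J_j$ and independent of them. If it is $s$, the events $c_k(j)<U_k\le c_k(j)+q_{ks}$ are independent and have probabilities $q_{ks}M^j_k$. So $s$ undergoes a random scan with $x=M^j$, and
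\begin{equation}\label{eq:drift}
\E[c_\ell(j+1)-c_\ell(j)\mid\mathcal H_j]=\frac{F_{\ell,J_j}(M^j)}{S-j}.
\end{equation}
Under the same conditioning, the $\xi_k$ are independent with means $M^j_k$. Since $F_{\ell,J_j}$ is affine in each coordinate,
\begin{equation}\label{eq:key}
F_{\ell,J_j}(M^j)=\E[F_{\ell,J_j}(\xi)\mid\mathcal H_j].
\end{equation}
We now bound three sources of error.

\emph{Dependence between channels.} Put
\[
Y=\big(|F_{\ell,J_j}(\xi)-F_{\ell,J_j}(\one)|-\gamma\big)^+ .
\]
Unconditionally, $J_j$ is independent of $\xi$, so Lemma~\ref{lem:thin} gives $\E Y\le2qS(L+1)\delta$. By Markov's inequality and $q\le\gamma$, we have $\E[Y\mid\mathcal H_j]\le\gamma$ except with probability $2S(L+1)\delta$. Outside this exception, \eqref{eq:key} shows that
\begin{equation}\label{eq:e1}
|F_{\ell,J_j}(M^j)-F_{\ell,J_j}(\one)|\le2\gamma\quad\text{if $G_j$ holds.}
\end{equation}

\emph{The random order.} The quantity $F_{\ell,J_j}(\one)$ is a sum of $S-j$ numbers sampled without replacement from $S$ numbers in $[0,q]$ with total $m_\ell\le2$. With replacement, its variance would be at most $2q$. Bernstein's inequality remains valid without replacement \cite[Thm.~4]{Hoeffding}, and gives the bound in \eqref{eq:freedman} with $v=2q$ and $b=q$. Hence, except with probability $2\delta$,
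\begin{equation}\label{eq:e2}
|F_{\ell,J_j}(\one)-m_\ell(S-j)/S|\le\gamma .
\end{equation}

\emph{Fluctuation around the drift.} Call $j<h$ regular if $G_j$ holds and $|F_{\ell,J_j}(M^j)-m_\ell(S-j)/S|\le3\gamma$ for all $\ell$. Let $\tau$ be the first index that is not regular, or $h$ if there is none. This is a stopping time.

For $i<h$ we have $S-i\ge h$. So, for $j\le\tau$, the sum of the first $j$ drifts \eqref{eq:drift} is within $3\gamma$ of $m_\ell j/S$, and in particular is at most $2$. The increments of $c_\ell$ lie in $[0,q]$. Subtracting the drifts and stopping at $\tau$ therefore gives a martingale with $b=q$ and $v=2q$. By \eqref{eq:freedman}, it stays within $\gamma$ of zero except with probability $2\delta$.

Over all $\ell$ and $j$, the exceptional events have total probability at most
\[
LS\big(2S(L+1)+2\big)\delta+2L\delta\le4L^4\delta .
\]
Outside them, \eqref{eq:loads} holds for $j\le\tau$. Since $m_\ell\le qS$, we have $m_\ell h/S\le(m_\ell+q)/2$. Hence
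\[
c_\ell(\tau)\le(\lambda+q)/2+4\gamma\le1/2+9\gamma<3/4,
\]
so $G_\tau$ holds. If $\tau<h$, then \eqref{eq:e1} and \eqref{eq:e2} would make $\tau$ regular. Therefore $\tau=h$.
\end{proof}

\subsection{Stability of the Output}

\begin{proof}[Proof of Theorem~\ref{th:two}]
The reverse of $\pi$ is a uniform order, and $\one-U$ has the same law as $U$. Lemma~\ref{lem:sweep} thus applies to each of the two sweeps separately. Let $\mathcal E$ be the event that both satisfy \eqref{eq:loads} throughout their lengths. By the union bound, $\Pr(\mathcal E)\ge1-8L^4\delta\ge1-L^{-43}$.

Let $c'_\ell$ and $c''_\ell$ be the final loads in the two sweeps. On $\mathcal E$,
\begin{equation}\label{eq:total}
|c'_\ell+c''_\ell-m_\ell|\le8\gamma,\qquad c'_\ell,c''_\ell\le1/2+9\gamma .
\end{equation}
The sum $c'_\ell+c''_\ell$ is the total rate of the channels available to $\ell$, and it is at most $5/4$. So at most $5/(4q)+1<r$ channels in the prefix of $\ell$ are available to it. A cell takes channels only from its prefix. It follows that $\ell$ is $r$-stable if it takes any channel. It is also $r$-stable if $t_\ell=S$, since its prefix is then all of $\ES$.

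If $t_\ell<S$, then $m_\ell=1+8\gamma$, and \eqref{eq:total} gives $c'_\ell+c''_\ell\ge1$. Hence $U_\ell\le c'_\ell$ or $1-U_\ell\le c''_\ell$, and $\ell$ takes a channel. Thus all cells are $r$-stable on $\mathcal E$.

If $\ell$ takes two channels, both of these inequalities hold. On $\mathcal E$, this forces $|U_\ell-1/2|\le9\gamma$. Given $\mathcal E$, the expected number of such cells is at most $18\gamma L/\Pr(\mathcal E)\le\epsilon L$, which proves the last claim.
\end{proof}

\section{Reaching Near Stability with One Radio}\label{sec:one}

We return to the setting of \cite{BC}, where each cell holds at most one channel. By Theorem~\ref{th:lower}, a logarithmic guarantee for all cells at once is impossible. It can still be given to each cell for most of the time.

\subsection{Time Sharing}

A lottery over allocations can be implemented by drawing a fresh allocation in each slot.

\begin{theorem}\label{th:lottery}
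For every instance and every $\epsilon\in[1/L,1/2]$, there is a lottery over one-radio allocations in which each cell is
\begin{enumerate}
\item[(i)] $r$-stable with probability at least $1-\epsilon$, where $r=O(\epsilon^{-2}\log L)$, and
\item[(ii)] $1$-stable with probability at least $q/2=\Omega(\epsilon^2/\log L)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\lambda=1-8\gamma$. For an allocation $K$, let $c_\ell(K)$ be the total rate of the channels available to $\ell$. Let $\mathcal G$ be the set of one-radio allocations with $|c_\ell(K)-m_\ell|\le8\gamma$ for all $\ell$. Note that $c_\ell(K)\le1$ on $\mathcal G$.

In TSSA, the first sweep tests $U_\ell$ against intervals that tile $(0,c'_\ell]$, and the second against intervals that tile $[1-c''_\ell,1)$. When $c'_\ell+c''_\ell\le1$, these ranges share at most one point. There are only finitely many possible loads, so by \eqref{eq:total} the output lies in $\mathcal G$ almost surely on $\mathcal E$. Moreover, for each $\pi$, the counters producing a given $K\in\mathcal G$ form a product set of measure
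\begin{equation}\label{eq:weight}
\prod_{s\in\ES}\prod_{\ell\in K_s}q_{\ell s}\ \prod_{\ell\text{ holds }V}\big(1-c_\ell(K)\big).
\end{equation}
By the product property, a single sweep of all channels, in \emph{any} fixed order, also produces $K$ with probability \eqref{eq:weight}. Every such sweep therefore lands in $\mathcal G$ with probability at least $1-L^{-43}$, and its law conditioned on $\mathcal G$ does not depend on the order. This law is our lottery.

To analyze cell $\ell$, we may thus sweep in the order of its own preferences.

(i) As in the proof of Theorem~\ref{th:two}, $\ell$ is $r$-stable in $K\in\mathcal G$ unless it is idle and $t_\ell<S$. In that case $U_\ell>c_\ell(K)\ge1-16\gamma$. Given $\mathcal G$, this has probability at most $16\gamma/(1-L^{-43})\le\epsilon$.

(ii) Suppose that $K\in\mathcal G$ and $U_\ell\le q$. If no channel of $\ES$ is available to $\ell$, then $\ell$ is $1$-stable. Otherwise let $s$ be its best available channel. We claim that $q_{\ell s}=q$. If not, then $t_\ell<S$ and all later channels have rate zero. This gives $c_\ell(K)<q$, contradicting $c_\ell(K)\ge1-16\gamma$. The load of $\ell$ is zero when the sweep reaches $s$, so $\ell$ takes $s$ and is $1$-stable. This happens with probability at least $q-L^{-43}$, which is at least $q/2$ because $\epsilon\ge1/L$.
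\end{proof}

\subsection{A Guarantee for All Cells at Once}

\begin{theorem}\label{th:one}
Every instance has a one-radio allocation that is $O(S^{2/3}\log^{1/3}L)$-stable.
\end{theorem}

\begin{proof}
If $S<8\ln L$, the empty allocation suffices, since it is $(S+1)$-stable. Otherwise put $\epsilon=(\ln L/S)^{1/3}\le1/2$, run TSSA with $\lambda=1+8\gamma$, and take an outcome in $\mathcal E$.

Let $j=\lfloor(1/2-8\gamma)S\rfloor$. By \eqref{eq:loads}, after $j$ channels of either sweep all loads are at most
\[
(1+8\gamma)(1/2-8\gamma)+4\gamma<1/2 .
\]
Since $U_\ell$ and $1-U_\ell$ cannot both be below $1/2$, a cell with two channels holds one of the middle channels $\pi_{j+1},\dots,\pi_{S-j}$. Let it release one such channel.

The result is harmonious and uses one radio, and no cell has become idle. Availability has changed only on the middle channels, of which there are at most $16\gamma S+2$. The allocation is therefore $\lceil r+16\gamma S+2\rceil$-stable, which is the stated order.
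\end{proof}

\subsection{Implementation via Carrier Sensing}

On a graph instance, a sweep needs only local sensing once the rates are known. Channels are opened one after another, and cells contend with waiting times ordered by priority, in the manner of the opportunistic CSMA schemes of \cite{LZY,BC}. A cell that senses the channel idle lowers its counter by $q_{\ell s}$, and transmits if the counter has just expired. The costly step is computing the thresholds of Lemma~\ref{lem:fix}. In view of Theorem~\ref{th:ppad}, this step should not be expected to be efficient in the worst case.

\section{Conclusion}

We studied how far spectrum access with channel reuse can be from stability under arbitrary two-sided rankings. With one radio, some cell may have to accept polynomially many blocking channels. With two radios, the worst-case rank is $\Theta(\log L)$, and the upper bound holds for all subset-closed constraints on separate channels.

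Two questions remain open for one radio. When $L$ is polynomial in $S$, our bounds on the worst-case rank are $S^{1/3}$ and $S^{2/3}$, up to logarithmic factors, and we do not know the right exponent. We also do not know whether each cell can be made exactly stable in a constant fraction of the slots.

\end{document}
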